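# How Much Training Is Needed to Match the MAP Detector in Unknown Unimodal Noise?

Claude

*Autonomous unpublished manuscript*

***Abstract*—One of two equally likely, balanced, antipodal binary signals of length $t$ is received in i.i.d. noise. The noise density is known only to be unimodal about the origin, and $n$ training samples of the noise are available. We ask when a trained detector can match the error probability of the maximum *a posteriori* (MAP) detector within a factor $1+o(1)$, down to a target level $\alpha$, in probability and uniformly over these densities. For $t\to\infty$ and $e^{-t}\le\alpha\le1/4$, we prove that this is possible if and only if $n$ grows faster than**

$$
t\left(\sqrt t+\log\frac1\alpha\right)\log\log\frac1\alpha .
$$

**The critical length thus rises from $t^{3/2}$ at a fixed error level to $t^2\log t$ at an exponentially small one. Necessity holds for all detectors and follows from two families of examples. Sufficiency is attained by a clipped plug-in detector that needs no bandwidth. We also show that the minimax excess in the base of the Chernoff bound has order $\sqrt{(\log n)/n}$.**

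***Index Terms*—Adaptive detection, Chernoff bound, Grenander estimator, minimax lower bound, training sequence, unimodal noise.**

## I. Introduction

We study the detection of a known signal in additive noise whose density $f$ has to be learned from a training sequence.

Gustafsson, Hössjer, and Öberg [10] insert a kernel estimate of $f$ into the MAP detector. In line with the theory of adaptive estimation [1], [14], they show that ignorance of $f$ costs nothing asymptotically, and they obtain the rate $n^{-4/9}$ under smoothness and tail conditions. In their analysis, $f$ is fixed and the signal length $t$ tends to infinity before the training length $n$ does. The signal is weak, so the error probability stays bounded away from zero. They propose the finite-length error probability, and exponential bounds on it, as subjects for further work.

We determine how far such adaptation can be taken for balanced antipodal binary signals. The density may be any density that is unimodal about the origin. This covers normal, Laplace, Cauchy, and uniform noise, and imposes no smoothness, tail, or scale condition. Since a small additive loss says little when errors are rare, we compare error probabilities by their ratio, down to a target level $\alpha$.

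Theorem 2.1 gives the exact order of the training length required. Its factor $\log\log(1/\alpha)$ counts the scales of the noise distribution that must be learned simultaneously. A density proportional to $1/|y|$ spreads its mass evenly over many octaves, and a stronger signal makes the fine structure of more octaves relevant. The term proportional to $\log(1/\alpha)$ has a different cause: parts of the distribution that are too rare to be learned can still decide the outcome when an error is about to occur.

The closest earlier lower bound is due to Compton and Valiant [4]. Using random staircase densities, they show that the known-density rate of location estimation cannot be attained adaptively for all symmetric unimodal noise. Wang and Gao [16] show that it can be attained for symmetric log-concave noise, and Lewis *et al.* [13] study score estimation under log-concavity. Our first example shares with [4] the idea of hiding fine structure in a monotone density. Its geometrically growing cells come from Birgé's lower bound for density estimation [2].

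Testing with training data has also been studied through error exponents on finite alphabets [3], [11], minimax separation [7], and additive generalization bounds [17]. These criteria do not control the ratio to the MAP error probability. To our knowledge, the training length needed for that purpose has not been determined before.

Section II states the model and the main theorem. The detector is defined in Section III and analyzed in Section IV. Section V gives the lower bounds. The longer proofs are in the Appendices.

## II. Detection Problem

### A. Model and MAP Detector

The received vector is

$$
\boldsymbol X=\theta\boldsymbol s_k+\boldsymbol N,\qquad k\in\{1,2\},
$$

where $\theta>0$ is known and $N_1,\dots,N_t$ are i.i.d. with density $f$. We assume throughout:

i) $f$ belongs to the class $\mathcal U$ of densities that are nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$.

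ii) The signals are equally likely, $t=2T\ge4$, and $\boldsymbol s_1=-\boldsymbol s_2\in\{-1,1\}^t$ has zero sum.

iii) An independent training sequence of $n$ i.i.d. samples from $f$ is available.

A detector may depend in any measurable way on the training sequence and on $\boldsymbol X$. We write $P_t(\phi)$ for its error probability given the training sequence, and $\phi_0$ for the MAP detector based on $f$.

Since $\mathcal U$ is scale invariant, we may choose the unit of measurement freely. Except in Example 1, we take $2\theta=1$. Denote the values $X_i-\theta$ by $Y_1,\dots,Y_T$ where $s_{1i}=1$, and by $Y_1',\dots,Y_T'$ where $s_{1i}=-1$. Put

$$
u(y)=\sqrt{f(y)},\qquad v(y)=u(y+2\theta),
$$

$$
\rho=\int uv\,dy,\qquad H=\int(u-v)^2dy=2(1-\rho).
$$

The two likelihoods are

$$
F_1=\prod_{i=1}^Tu(Y_i)^2v(Y_i')^2,\qquad F_2=\prod_{i=1}^Tv(Y_i)^2u(Y_i')^2 .
$$

We use the standard relations

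$$
\frac{1-\sqrt{1-\rho^{2t}}}2\le P_t(\phi_0)=\frac12\int\min(F_1,F_2)\le\frac{\rho^t}2, \tag{2.1}
$$

$$
P_t(\phi)-P_t(\phi_0)=\frac12\int|F_1-F_2|\,1_{\{\phi\ne\phi_0\}}. \tag{2.2}
$$

For a randomized rule, the indicator is replaced by the probability of disagreement.

Logarithms are natural, $|S|$ is the Lebesgue measure of a set $S\subset\mathbb R$, and $a\wedge b=\min(a,b)$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

### B. Criterion and Main Result

Let $n$ and $\alpha$ depend on $t$. We call a sequence of detectors $\hat\phi$ *$\alpha$-consistent* if, for every $\varepsilon>0$,

$$
\sup_{f\in\mathcal U}\Pr\Big(P_t(\hat\phi)>(1+\varepsilon)\max\{P_t(\phi_0),\alpha\}\Big)\to0
\qquad\text{as }t\to\infty .
$$

Thus the detector must match $\phi_0$ when the MAP error exceeds the target, and must essentially meet the target otherwise. Define

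$$
D=\log(1/\alpha),\qquad n^*=t(\sqrt t+D)\log D .
$$

*Theorem 2.1:* Assume i)–iii) and $e^{-t}\le\alpha\le1/4$. An $\alpha$-consistent sequence of detectors exists if and only if $n/n^*\to\infty$.

The theorem also settles the additive criterion.

*Corollary 2.2:* Under i)–iii), detectors with

$$
\sup_{f\in\mathcal U}E\big(P_t(\hat\phi)-P_t(\phi_0)\big)\to0\qquad\text{as }t\to\infty
$$

exist if and only if $n/t^{3/2}\to\infty$.

Indeed, such detectors are $1/4$-consistent. Conversely, if $n/t^{3/2}\to\infty$, apply Theorem 2.1 with $\alpha\to0$ sufficiently slowly.

## III. Off-Line Detector

Let $\mathbb P_n$ be the empirical distribution of the training sequence. On $(0,\infty)$, let $\hat f$ be the left derivative of the least concave majorant of $y\mapsto\mathbb P_n(0,y]$. Define it analogously on $(-\infty,0)$. This is Grenander's estimator [8], and it belongs to $\mathcal U$.

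Put $\hat u=\hat f^{1/2}$. For a clipping level $B$, let

$$
\hat b(y)=\text{the point of }[1/B,B]\text{ nearest to }\frac{\hat u(y)+1/n}{\hat u(y+1)+1/n}. \tag{3.1}
$$

Clipping a likelihood ratio is a device from robust testing [12].

For any function $b:\mathbb R\to(0,\infty)$, let $\phi_b$ select the first signal when

$$
\Lambda_b=2\sum_{i=1}^T\big(\log b(Y_i)-\log b(Y_i')\big)\ge0 .
$$

Our detector is $\phi_{\hat b}$. We measure the quality of $b$ by

$$
L(b)=\int\frac{(u-bv)^2}{b}\,dy=\int\frac{u^2}{b}\,dy+\int bv^2\,dy-2\rho ,
$$

the excess exponential loss familiar from boosting [6]. Markov's inequality, followed by the arithmetic–geometric mean inequality, gives the Chernoff bound

$$
P_t(\phi_b)\le\Big(\int\frac{u^2}b\,dy\int bv^2\,dy\Big)^T\le\big(\rho+L(b)/2\big)^t. \tag{3.2}
$$

## IV. Performance of the Off-Line Detector

### A. Relative Error Probability

A Chernoff bound can overestimate an error probability by an unbounded factor, so (3.2) does not suffice for our purpose. The next result compares the error probabilities themselves. It holds for any density $f$.

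*Proposition 4.1:* Assume ii), $\rho\ge e^{-4}$, and $tL(b)\le1$. Then

$$
P_t(\phi_b)\le\Big(1+C\sqrt{tL(b)}\Big)P_t(\phi_0).
$$

### B. Rate of Convergence

*Theorem 4.2:* Assume i), iii), and $6\le B\le n$. Then

$$
EL(\hat b)\le C\left[\left(\frac{\log(2+Hn^{2/3})}{n}\right)^{2/3}+\frac HB+\frac{B\log n}{n}\right]. \tag{4.1}
$$

The first term is the cost of estimating $u(y)-u(y+1)$. The second is the bias due to clipping. The third accounts for regions where $\hat f$ has a large relative error.

### C. Consistency

We now prove the sufficiency part of Theorem 2.1. Suppose $n/n^*\to\infty$, and take

$$
B=\sqrt{\frac{nD}{t\log n}} .
$$

Then $B\to\infty$, and eventually $B\le n$. Moreover,

$$
tD(\log n)/n\to0. \tag{4.2}
$$

For $D\le t^{1/4}$, this follows from $tD\le n^{5/6}$. For $D>t^{1/4}$, it follows from $\log(tD)\le5\log D$ and $n/(tD\log D)\to\infty$.

Put $x=n/t^{3/2}$, so that $x/\log D\to\infty$. Suppose first that $\rho\ge e^{-4D/t}$. Then $\rho\ge e^{-4}$ and $H\le8D/t$, and (4.1) gives

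$$
tEL(\hat b)\le C\left(\frac{\log(2+8Dx^{2/3})}{x}\right)^{2/3}+C\sqrt{\frac{tD\log n}{n}}\to0 .
$$

By Proposition 4.1, $P_t(\phi_{\hat b})/P_t(\phi_0)\to1$ in probability, uniformly over these densities.

If instead $\rho<e^{-4D/t}$, then $H\ge1/t$ and $Hn^{2/3}\ge x^{2/3}$. By (4.1) and (4.2), $EL(\hat b)/H\to0$ uniformly. When $L(\hat b)\le H/10$, (3.2) yields

$$
P_t(\phi_{\hat b})\le\big(0.9e^{-4D/t}+0.1\big)^t\le e^{-D}=\alpha .
$$

Here we used $0.9z^4+0.1\le z$ for $1/e\le z\le1$. This proves $\alpha$-consistency.

## V. Lower Bounds

*Theorem 5.1:* For every $A>0$ there are $\varepsilon>0$ and $t_0$ with the following property. Assume ii), iii), $t\ge t_0$, $\log4\le D\le t$, and one of the conditions

a) $n\le At^{3/2}\log D$;

b) $D\ge\sqrt t$ and $n\le AtD\log t$.

Then, for every detector $\hat\phi$, some $f\in\mathcal U$ satisfies $P_t(\phi_0)\ge e^{-D}$ and

$$
\Pr\big(P_t(\hat\phi)>(1+\varepsilon)P_t(\phi_0)\big)\ge\tfrac12 .
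$$

Under a), $f$ may be taken symmetric, positive, and infinitely differentiable.

If $n/n^*$ is bounded along a subsequence, then a) applies when $D\le\sqrt t$, and b) applies otherwise. This gives the necessity part of Theorem 2.1. The two cases use the following families.

*Example 1 (Fine Structure on Many Scales):* For a large constant $\Gamma$, put

$$
K=1+\tfrac1{20}\log D,\qquad R=e^K,\qquad k=\lceil\Gamma\sqrt t\,\rceil,\qquad d=10R/k,
$$

and choose the unit so that $2\theta=d$. Let

$$
f_0(y)\propto(1+y^2)^{-1/2}(1+y^2/R^2)^{-1/2}.
$$

Call $I_j=[e^{j/k},e^{(j+1)/k}]$ *active* if it lies in $[1,R]$ and in $[2ld,(2l+1)d]$ for some integer $l$. Fix a nonzero smooth function $\beta$, supported in $(0,1)$, with $|\beta|,|\beta'|\le1/4$. For $\omega_j\in\{0,1\}$, define

$$
\eta_\omega(y)=\frac1k\sum_{j\text{ active}}\omega_j\,\beta(k\log|y|-j),
\qquad f_\omega\propto f_0e^{\eta_\omega}.
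$$

*Example 2 (A Peak Followed by a Faint Shelf):* For a small constant $\kappa\le1/8$, put

$$
K=2\big\lfloor\tfrac12\log_2t\big\rfloor,\qquad \lambda=\frac D{8tK},\qquad \mu=\frac{8\kappa^2}{tKD}.
$$

Partition $(0,1]$ into $J_j=(2^{-j},2^{1-j}]$, $1\le j\le K$, and $J_{K+1}=(0,2^{-K}]$. For $l\le K/2$, let $(\omega_{2l-1},\omega_{2l})$ be $(1,2)$ or $(2,1)$, and put $\omega_{K+1}=2$.

The density $f_\omega$ spreads mass $\lambda$ uniformly on each $J_j$, and mass $\mu\omega_j$ uniformly on each $J_j+1$. It equals $\mu$ on $(2,W]$ and vanishes elsewhere. The endpoint $W$ makes the total mass one and does not depend on $\omega$.

*Remark:* For fixed $\alpha$, Example 1 has the weak-signal scaling $\theta\asymp t^{-1/2}$ of [10]. Its densities have uniformly bounded scores and lie within a factor $1+O(t^{-1/2})$ of one fixed density. Their higher derivatives are not uniformly bounded, so there is no conflict with the fixed-density rate in [10].

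For the exponential criterion (3.2), we obtain the following rate.

*Corollary 5.2:* For all sufficiently large $n$,

$$
c\sqrt{\frac{\log n}n}\le\inf_{\tilde b}\sup_{f\in\mathcal U}EL(\tilde b)\le C\sqrt{\frac{\log n}n},
$$

where the infimum is over all positive functions $\tilde b$ computed from the training sequence.

The upper bound is (4.1) with $B=\sqrt{n/\log n}$. For the lower bound, apply Theorem 5.1b) to $\phi_{\tilde b}$, with an even $t\asymp\sqrt{n/\log n}$ and $D=t$. The resulting density has $\rho\ge1/e$ by (2.1). Proposition 4.1 then forces $L(\tilde b)\ge c/t$ with probability at least $1/2$.

## Appendix I: Proof of Proposition 4.1

Write $L=L(b)$. We first enlarge the densities so that $b$ is correct within a factor of two, and then compare the detectors under the enlarged densities. As in Esseen's treatment of concentration functions [5], we use a positive Fourier representation:

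$$
w(z):=e^{-|z|/2}=\int e^{isz}\,d\gamma(s), \tag{A1}
$$

where $\gamma$ is the Cauchy distribution with scale $1/2$.

*Step 1: Enlargement.* Define

$$
\tilde u=\max(u,bv/2),\qquad \tilde v=\max(v,u/(2b)),\qquad \tilde\rho=\int\tilde u\tilde v\,dy .
$$

Ignore the set where $u=v=0$. Then $\delta=\log(b\tilde v/\tilde u)$ satisfies $|\delta|\le\log2$.

Where a function has been enlarged, $\tilde u\tilde v\le2(u-bv)^2/b$. Elsewhere,

$$
(u-bv)^2/b=2uv(\cosh\delta-1)\ge uv\delta^2 .
$$

Consequently,

$$
\rho\le\tilde\rho\le\rho+2L,\qquad \int\tilde u\tilde v\,\delta^2\,dy\le L. \tag{A2}
$$

Let $\tilde F_k\ge F_k$ be the corresponding unnormalized likelihoods.

*Step 2: Effect on the MAP error.* Enlarge one pair $(Y_i,Y_i')$ at a time. Let $G_1,G_2$ be the current likelihoods of the other pairs, and set

$$
\Psi(x,y)=\int\min(xG_1,yG_2).
$$

The integral $\int\sqrt{G_1G_2}\,(G_1/G_2)^{is}$ is nonnegative. Indeed, each pair contributes the factor $|\int uv(u/v)^{2is}dy|^2$ or its enlarged version. Since $\min(x,y)=\sqrt{xy}\,w(\log(x/y))$, (A1) gives

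$$
\Psi(x,y)\le\sqrt{xy}\,\Psi(1,1).
$$

For positive $\tilde x\ge x$ and $\tilde y\ge y$, we also have $\Psi(x,y)\ge\frac{xy}{\tilde x\tilde y}\Psi(\tilde x,\tilde y)$. Hence

$$
\Psi(\tilde x,\tilde y)-\Psi(x,y)\le2\big(\sqrt{\tilde x\tilde y}-\sqrt{xy}\big)\Psi(1,1).
$$

Integrating over the selected pair shows that its enlargement increases the integral of the minimum by at most $2(\tilde\rho^2-\rho^2)\Psi(1,1)$.

Before that enlargement, the integral is at least $\rho^4\Psi(1,1)/2$. This follows from $\Psi(x,y)\ge\min(x,y)\Psi(1,1)$ and (2.1) for a single pair. Each step therefore costs a factor at most $1+CL$, and

$$
\int\min(\tilde F_1,\tilde F_2)\le2e^{CtL}P_t(\phi_0). \tag{A3}
$$

*Step 3: Effect of using $b$.* Put $\tilde\Lambda=\log(\tilde F_1/\tilde F_2)$ and $\Delta=\Lambda_b-\tilde\Lambda$. Let $Q$ be the probability measure proportional to $\min(\tilde F_1,\tilde F_2)$. If $\phi_b$ selects the smaller enlarged likelihood, then $|\tilde\Lambda|\le|\Delta|$. Thus (A3) implies

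$$
P_t(\phi_b)\le e^{CtL}P_t(\phi_0)\,E_Qe^{|\Delta|}. \tag{A4}
$$

Let $Y,Y'$ be independent with density $\tilde u\tilde v/\tilde\rho$. Let $\tilde\Lambda_1$ and $\Delta_1=2\delta(Y)-2\delta(Y')$ be the contributions of this pair, and define

$$
\chi_a(s)=Ee^{a\Delta_1+is\tilde\Lambda_1}.
$$

We have $0\le\chi_0\le1$. Exchanging $Y$ and $Y'$ shows that

$$
\chi_a=E[\cosh(a\Delta_1)\cos(s\tilde\Lambda_1)]+iE[\sinh(a\Delta_1)\sin(s\tilde\Lambda_1)].
$$

The variable $\Delta_1$ is bounded, and $E\Delta_1^2\le CL$ by (A2). For $a=\pm2$, the real part is therefore within $CL$ of $\chi_0$, and the imaginary part has square at most $CL$. Hence $|\chi_a|^2\le\chi_0^2+CL$. Minkowski's inequality in $L^{T/2}(\gamma)$ gives

$$
\|\chi_a\|_{L^T(\gamma)}^2\le\|\chi_0\|_{L^T(\gamma)}^2+CL .
$$

By (A1) and the single-pair bound used above,

$$
\|\chi_0\|_{L^T(\gamma)}\ge\int\chi_0\,d\gamma\ge\frac{\rho^4}{2\tilde\rho^2}\ge c .
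$$

Another use of (A1) yields

$$
E_Qe^{a\Delta}=\frac{\int\chi_a^T\,d\gamma}{\int\chi_0^T\,d\gamma}\le e^{CtL},\qquad a=\pm2 .
$$

Finally, $(e^{|\Delta|}-1)^2\le e^{2\Delta}+e^{-2\Delta}-2$. Since $tL\le1$, we get $E_Qe^{|\Delta|}\le1+C\sqrt{tL}$. Substitution in (A4) completes the proof. □

## Appendix II: Proof of Theorem 4.2

We need two lemmas. Write $P_f$ for the noise distribution.

*Lemma II.1:* For $0<a<a'$,

$$
E|\{u\le a,\ \hat u>a'\}|\le\frac2{n(a'-a)^2},\qquad
EP_f\{u\ge a',\ \hat u<a\}\le\frac{2a'^2}{n(a'-a)^2}. \tag{A5}
$$

Consequently, for $r,z>0$,

$$
E\big|\{|\hat u\wedge r-u\wedge r|>z\}\big|\le\frac{Cr}{nz^3}. \tag{A6}
$$

*Proof:* Let $\mathbb G_n$ be the empirical distribution function of $n$ uniform variables. We use the following inequalities [18], obtained by applying Doob's inequality to the reverse martingale $\mathbb G_n(s)/s$. The events

$$
\sup_{s_0\le s\le1}\frac{\mathbb G_n(s)}s\ge q\quad(q>1),\qquad
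\inf_{s_0\le s\le1}\frac{\mathbb G_n(s)}s\le q\quad(0<q<1)
$$

each have probability at most

$$
e^{-ns_0(q\log q-q+1)}\le e^{-ns_0(\sqrt q-1)^2}. \tag{A7}
$$

It suffices to treat the positive half-line. The switching relation [9] states that a maximizer $\hat x\ge0$ of $\mathbb P_n(0,x]-\tau x$ satisfies $\hat f\ge\tau$ on $(0,\hat x)$ and $\hat f\le\tau$ on $(\hat x,\infty)$.

For the first bound, take $\tau=a'^2$ and $x_0=\inf\{x>0:u(x)\le a\}$. The set in question has length at most $(\hat x-x_0)_+$. If $\hat x>x_0$, then

$$
\mathbb P_n(x_0,\hat x]\ge a'^2(\hat x-x_0),\qquad P_f(x_0,\hat x]\le a^2(\hat x-x_0).
$$

Apply the probability integral transform starting at $x_0$, and use (A7) with $q=(a'/a)^2$ and $s_0=a^2z$. This gives $\Pr(\hat x-x_0>z)\le e^{-nz(a'-a)^2}$. Now integrate over $z$.

For the second bound, take $\tau=a^2$ and $x_1=\sup\{x>0:u(x)\ge a'\}$, with $\sup\emptyset=0$. The set has mass zero unless $\hat x<x_1$. In that case its mass is at most $s=P_f(\hat x,x_1]$, and

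$$
\mathbb P_n(\hat x,x_1]\le a^2(x_1-\hat x)\le(a/a')^2s .
$$

Applying (A7) leftward from $x_1$ gives $\Pr(s>z)\le e^{-nz(1-a/a')^2}$. Integration proves (A5).

Dividing the second bound in (A5) by $a'^2$ bounds the corresponding length. Every point counted in (A6) belongs to one of the sets in (A5) with $a=jz/3$, $a'=(j+1)z/3$, and $1\le j\le3r/z$. Summation proves (A6). □

*Lemma II.2:* Let $x,y,\hat x,\hat y>0$ and $B\ge6$, and let $b$ be $\hat x/\hat y$ clipped to $[1/B,B]$. Put

$$
e=\hat x-x,\qquad e'=\hat y-y,\qquad \xi=\frac{e^4}{(x+\hat x)^2}+\frac{e'^4}{(y+\hat y)^2}.
$$

Then

$$
\frac{(x-by)^2}b\le C\left[(e-e')^2+\frac{(x-y)^2}B+B\xi\right].
$$

*Proof:* By symmetry, assume $x\ge y$. The left side is at most $x^2/b+by^2$.

If $|e|>x/2$, then $\xi\ge x^2/100$, and the left side is at most $2Bx^2$.

If $|e|\le x/2$ and $|e'|>y/2$, then $\xi\ge e'^2/25\ge y^2/100$ and $1/b\le1/B+6|e'|/x$. The left side is at most $4x^2/B+3Be'^2+By^2$. Now use $x^2\le2(x-y)^2+2y^2$.

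In the remaining case, $x/(3y)\le\hat x/\hat y\le3x/y$. If clipping occurs, then $b=B$ and $x\ge By/3\ge2y$, so the left side is at most $40(x-y)^2/B$. Otherwise it equals

$$
\frac{\big(y(e'-e)+(x-y)e'\big)^2}{\hat x\hat y}\le8(e-e')^2+\frac{8(x-y)e'^2}{y}.
$$

The last term is at most $4(x-y)^2/B+4Be'^4/y^2$, and $e'^4/y^2\le C\xi$. □

We now bound the integral defining $L(\hat b)$.

*Step 1: Very high values.* Let $S=\{\max(u,\hat u)>6n\}$. A density in $\mathcal U$ is at most $1/|y|$. Thus $|S|\le n^{-2}$, and $u(y+1),\hat u(y+1)\le\sqrt2$ for $y\in S$.

On $S$ we have $\hat b=B$, except possibly where $\hat u<3n$ and $u>6n$. The latter set has expected $P_f$-mass at most $8/n$ by (A5). Since $u^2\le2(u-v)^2+4$ on $S$, the expected contribution of $S$ is at most $C(H/B+B/n)$. The same argument, with $u$ and $v$ exchanged, applies to $S-1$.

*Step 2: The remaining region.* Put

$$
U=u\wedge6n,\qquad \hat U=\hat u\wedge6n,\qquad Z=\hat U-U,\qquad \nabla Z(y)=Z(y)-Z(y+1).
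$$

Outside $S\cup(S-1)$, the caps change nothing. Write

$$
u-\hat bv=(u+1/n)-\hat b(v+1/n)+(\hat b-1)/n .
$$

We have $(\hat b-1)^2/\hat b\le B|\log\hat b|$. The integral of $|\log\hat b|$ over this region is at most the total variation of $\log(\hat U+1/n)$, which is $O(\log n)$. Lemma II.2 and Step 1 therefore give

$$
EL(\hat b)\le C\left[E\int(\nabla Z)^2+\frac HB+\frac Bn+BE\int\frac{Z^4}{(U+\hat U+2/n)^2}\right]. \tag{A8}
$$

For $r=6n2^{-j}$, $j\ge0$, let $S_r=\{r/2<\max(U,\hat U)\le r\}$. On $S_r$ we have $Z=\hat u\wedge r-u\wedge r$. Integration of (A6) gives

$$
E\int_{S_r}Z^4\le\int_0^r4z^3\frac{Cr}{nz^3}\,dz\le\frac{Cr^2}n .
$$

Each of the $O(\log n)$ levels $r\ge1/n$ thus contributes $O(1/n)$ to the last expectation in (A8). The lower levels form a geometric series with sum $O(1/n)$. Hence that expectation is at most $C(\log n)/n$.

*Step 3: Differences at low levels.* Put $r_0=n^{-1/6}$ and $z_0=n^{-1/2}$. Split $Z=Z_0+Z_1$, where $Z_0=\hat u\wedge r_0-u\wedge r_0$. By unimodality, $Z_0$ has total variation at most $4r_0$, so $\int|\nabla Z_0|\le4r_0$.

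Separate the points at which both $|Z_0(y)|$ and $|Z_0(y+1)|$ are at most $z_0$. Using (A6) for the other points, we obtain

$$
\begin{aligned}
E\int(\nabla Z_0)^2&\le8r_0z_0+8E\int Z_0^2\,1_{\{|Z_0|>z_0\}}\\
&\le8r_0z_0+\frac{Cr_0}{nz_0}\le Cn^{-2/3}.
\end{aligned}
$$

*Step 4: Differences at the other levels.* We have $\int(\nabla Z_1)^2\le4\sum_{r>r_0}\int_{S_r}Z^2$. Put $m_r=r^2E|S_r|$. Since $f$ and $\hat f$ are densities, $\sum_rm_r\le8$. By (A6),

$$
E\int_{S_r}Z^2\le\inf_{z>0}\left(z^2E|S_r|+\frac{Cr}{nz}\right)\le Cm_r^{1/3}n^{-2/3}.
$$

It remains to prove

$$
\sum_{r>r_0}m_r^{1/3}\le C\log^{2/3}(2+Hn^{2/3}). \tag{A9}
$$

There are $O(\log n)$ terms, so Hölder's inequality proves (A9) when $H\ge n^{-1/3}$.

Suppose $H<n^{-1/3}$. There are $O(\log(2+Hn^{2/3}))$ levels with $r_0<r\le4H^{1/4}$, and Hölder's inequality handles these as well. For the others, note that

$$
P_f(y,y+1]=\int_y^\infty(u^2-v^2)\le\sqrt H .
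$$

Thus $u\le H^{1/4}$ outside $[-1,1]$, and $P_f[-1,1]\le2\sqrt H$. Also,

$$
S_r\subset\{u>r/4\}\cup\{u\le r/4,\ \hat u>r/2\}.
$$

For $r>4H^{1/4}$, (A5) now gives $m_r\le32\sqrt H+32/n\le64n^{-1/6}$. These levels contribute $O(n^{-1/18}\log n)=O(1)$ to (A9). This completes the proof. □

## Appendix III: Proof of Theorem 5.1

We use two standard facts [15, Ch. 2].

- *Varshamov–Gilbert bound:* For $m\ge8$, there is a set $\Omega\subset\{0,1\}^m$ of size at least $2^{m/8}$ whose members have pairwise Hamming distance at least $m/8$.
- *Fano's inequality:* Suppose $\#\Omega\ge16$ and $n\,\mathrm{KL}(f_\omega\|f_*)\le\frac14\log\#\Omega$ for some density $f_*$ and all $\omega\in\Omega$. Then every estimator of $\omega$ from the training sequence fails with probability at least $1/2$ for some $\omega$.

For a fixed decision rule $\phi$, let $e_\omega(\phi)=P_t(\phi)/P_t(\phi_0)-1$, evaluated under $f_\omega$. For each example we verify admissibility, the hypothesis of Fano's inequality, and

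$$
e_\omega(\phi)+e_{\omega'}(\phi)\ge3\varepsilon
\quad\text{for all }\phi\text{ and distinct }\omega,\omega'\in\Omega. \tag{A10}
$$

A trained rule then satisfies $e_\omega\le\varepsilon$ for at most one $\omega$. Using that index as an estimator proves the theorem. Throughout, $t$ is sufficiently large in terms of $A$.

### Proof under Condition a)

We use Example 1. Note that $R\le e\,t^{1/20}$, so $d\to0$ uniformly in $D$.

*Step 1: Admissibility and information.* The normalizing factor of $f_0$ has order $1/K$. Thus $f_0\asymp1/K$ on $[-1,1]$, and $f_0(y)\asymp1/(Ky)$ on $[1,R]$. Its score is

$$
\psi_0(y)=-\frac{f_0'(y)}{f_0(y)}=\frac y{1+y^2}+\frac y{R^2+y^2}.
$$

For $y\ge1$, we have $\psi_0(y)\ge1/(2y)$ and $|\eta_\omega'(y)|\le1/(4y)$. Hence $f_\omega$ is symmetric and unimodal. It is also positive and smooth, and

$$
\ell_\omega(y):=\log\frac{f_\omega(y)}{f_\omega(y+d)}
\quad\text{satisfies}\quad|\ell_\omega(y)|\le\frac{Cd}{1+|y|}. \tag{A11}
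$$

It follows that $1-\rho\le Cd^2$. Since $td^2\le CD/\Gamma^2$, a sufficiently large $\Gamma$ ensures

$$
\rho^{2t}\ge\alpha^{1/10}\ge4\alpha(1-\alpha),\qquad \alpha=e^{-D}\le1/4 .
$$

By (2.1), $P_t(\phi_0)\ge\alpha$.

Every $I_j\subset[1,R]$ has length at most $d/10$. The active intervals therefore occupy a fraction of $[1,R]$, in logarithmic measure, that is bounded below. Their number is $m\asymp Kk$, and each has $f_0$-mass of order $1/(Kk)$. Choose $\Omega$ by the Varshamov–Gilbert bound. Since $|\eta_\omega|\le1/(4k)$,

$$
n\,\mathrm{KL}(f_\omega\|f_0)\le\frac{Cn}{k^2}\le\frac{CA}{\Gamma^3}Kk .
$$

Fano's hypothesis holds if $\Gamma$ is large enough in terms of $A$. Fix such a $\Gamma$. In the rest of this part, constants may depend on it.

*Step 2: The log-likelihood ratios.* Take distinct $\omega,\omega'\in\Omega$. After exchanging them if necessary, at least $m/16$ active indices satisfy $\omega_j=0$ and $\omega_j'=1$.

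Let $g_\omega$ be the density proportional to $\sqrt{f_\omega(y)f_\omega(y+d)}$. Then $g_\omega\asymp f_0$. Let $G_\omega$ be the law under which all $t$ observations are independent with density $g_\omega$. Define

$$
\Lambda=\sum_i\big(\ell_\omega(Y_i)-\ell_\omega(Y_i')\big),\qquad V=\log\frac{dG_{\omega'}}{dG_\omega},
$$

and define $\Lambda'$ like $\Lambda$, with $\omega'$ in place of $\omega$. The following moments are taken under $G_\omega$.

Both $\Lambda$ and $\Lambda'$ change sign when all $Y_i$ and $Y_i'$ are exchanged, whereas $V$ is unchanged. So they are centered and uncorrelated with $V$. Since $|\log(g_{\omega'}/g_\omega)|\le C/k$, the mean and variance of $V$ are $O(t/k^2)=O(1)$.

Put $\sigma^2=td^2/K$, so that $c\le\sigma\le CR$. We claim that

$$
\operatorname{Var}\Lambda\asymp\sigma^2. \tag{A12}
$$

The upper bound follows from (A11). For the lower bound, $\ell_\omega\ge d/5$ on $[1/4,1/2]$ and $\ell_\omega\le-d/5$ on $[-3/4,-1/2]$. Both intervals have $g_\omega$-mass of order $1/K$.

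Next, $\operatorname{Var}(\Lambda'-\Lambda)\le Ct/k^2\le C$. The linear regression coefficient $a$ of $\Lambda'-\Lambda$ on $\Lambda$ is therefore bounded. We claim that the residual satisfies

$$
c\le\operatorname{Var}\big(\Lambda'-(1+a)\Lambda\big)\le C. \tag{A13}
$$

Only the lower bound needs proof. On an active interval, both perturbations vanish at $y+d$. If also $\omega_j=0$ and $\omega_j'=1$, then on $I_j$

$$
\ell_{\omega'}(y)-(1+a)\ell_\omega(y)=\frac1k\beta(k\log y-j)-a\int_y^{y+d}\psi_0(z)\,dz .
$$

Since $|\psi_0'(y)|\le2/(1+y^2)$, the last term oscillates by $O(d/k)=o(1/k)$ on $I_j$. The conditional variance on $I_j$ is thus at least $c/k^2$. These intervals have total mass at least $c$. Summing over the $t$ observations proves (A13).

*Step 3: Conflicting decisions.* We use Lindeberg's replacement bound in the following form. For a sum of $T$ independent vectors of norm at most $Cd$, replacing the sum by a Gaussian vector with the same mean and covariance changes the expectation of a fixed function with bounded third derivatives by $O(td^3)$. This applies to $(\Lambda,\Lambda',V)$, and

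$$
td^3\sigma\le CR^4/\sqrt t\to0. \tag{A14}
$$

In the Gaussian vector, the third coordinate is independent of the first two. By (A12) and (A13), the first two have density at least $c/\sigma$ on $[1,2]\times[-2,-1]$. For a sufficiently large constant $C_1$, let

$$
\mathcal E=\{1\le\Lambda\le2,\ -2\le\Lambda'\le-1,\ |V|\le C_1\}.
$$

Apply the replacement bound to a smooth minorant of the indicator of this box that equals one on a smaller box. By (A14),

$$
G_\omega(\mathcal E)\ge c/\sigma. \tag{A15}
$$

Applying the same bound to $1/\cosh(z/2)\ge e^{-|z|/2}$ gives $E_{G_\omega}e^{-|\Lambda|/2}\le C/\sigma$. The corresponding bound holds for $\omega'$. By (2.1) and (2.2),

$$
e_\omega(\phi)=\frac{2E_{G_\omega}\big[\sinh(|\Lambda|/2)\,1_{\{\phi\ne\phi_0\}}\big]}{E_{G_\omega}e^{-|\Lambda|/2}} .
$$

On $\mathcal E$, the two MAP detectors disagree, both log-likelihood ratios have modulus at least one, and $dG_{\omega'}/dG_\omega\ge e^{-C_1}$. Therefore

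$$
e_\omega(\phi)+e_{\omega'}(\phi)\ge c\sigma G_\omega(\mathcal E)\ge c
$$

by (A15). This is (A10). □

### Proof under Condition b)

We use Example 2. Its parameters satisfy

$$
\frac\lambda\mu=\frac{D^2}{64\kappa^2}\ge t\ge2^K,\qquad K\sqrt{\lambda\mu}=\frac\kappa t .
$$

The last step of the peak has height $2\lambda$. The first step of the shelf has height $2^{K+1}\mu\le2\lambda$. The other shelf heights, $2^j\mu\omega_j$, are nondecreasing in $j$ and exceed $\mu$. Hence $f_\omega\in\mathcal U$.

On the interval $I=(2,W-1]$, we have $u^2=v^2=\mu$. Its mass is

$$
\nu=1-(K+1)\lambda-(3K/2+3)\mu\ge1-\frac D{4t}\ge\frac34 .
$$

When all observations lie in $I$, the likelihoods coincide. Thus

$$
P_t(\phi_0)\ge\tfrac12\nu^t\ge\tfrac12e^{-D/3}\ge e^{-D}.
$$

In the other direction,

$$
\rho\le\nu+(K+1)\sqrt{2\lambda\mu}+\mu\sqrt{3K/2+2}\le\nu+3\kappa/t .
$$

By (2.1),

$$
P_t(\phi_0)\le\tfrac12e^{4\kappa}\nu^t\le\nu^t. \tag{A16}
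$$

Choose $\Omega$ by the Varshamov–Gilbert bound, applied to the $K/2$ binary choices. Any two members satisfy

$$
n\,\mathrm{KL}(f_\omega\|f_{\omega'})\le nK\mu\le8A\kappa^2\log t .
$$

Since $\log\#\Omega\ge(K/16)\log2$, Fano's hypothesis holds when $\kappa$ is small enough in terms of $A$.

For distinct $\omega,\omega'\in\Omega$, at least $K/16$ indices $j$ have $(\omega_j,\omega_j')=(2,1)$. At least $K/16$ indices $l$ have $(\omega_l,\omega_l')=(1,2)$. For such $j,l$ and any $i,i'\le T$, consider the event

$$
Y_i\in J_j,\qquad Y'_{i'}\in J_l,\qquad\text{all other observations lie in }I .
$$

These events are disjoint, and all four likelihoods are constant on each of them.

Under $f_\omega$, such an event has probability $\lambda\mu\nu^{t-2}$ for the first signal and twice that for the second. Under $f_{\omega'}$, the two probabilities are reversed. By (2.2), any decision rule incurs a combined excess error of at least $\lambda\mu\nu^{t-2}/2$ on each event. Summing and using (A16), we obtain

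$$
e_\omega(\phi)+e_{\omega'}(\phi)\ge\frac12T^2\Big(\frac K{16}\Big)^2\lambda\mu=\frac{\kappa^2}{2048}.
$$

This proves (A10) and completes the proof. □
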